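# A Lane Hierarchy for Input Convex Neural Networks and Hilbert's Thirteenth Problem for Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper Input Convex Neural Networks (HyCNNs) gain exponentially over ReLU input convex networks by feeding each neuron with two lanes instead of one. We prove that every further lane brings another such gain, even when each neuron may choose its own convex non-decreasing gate. The witness is the maximum of a univariate polynomial as a function of $d$ of its coefficients. One neuron with $d$ lanes computes it exactly. With $2\le K<d$ lanes, the number of neurons necessary and sufficient for uniform error $\varepsilon$ is $\varepsilon^{-1/\max(4,K+1)+o(1)}$, with no restriction on depth or weights. Hilbert's thirteenth problem thus has the opposite answer for convex superpositions than for continuous ones. We also show that replacing one gate with $K+1$ lanes by gates with $K$ lanes costs $\varepsilon^{-1+\Theta(1/K)}$ neurons in the worst case.

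## 1 Introduction

This paper studies how the expressive power of an input convex network depends on the number of arguments of its gates. We show that $(i)$ gates of $K$ arguments cannot efficiently simulate a gate of $K+1$ arguments, for any $K\ge2$, $(ii)$ the cost of the simulation has an exactly computable exponent for a natural explicit function, and $(iii)$ the worst-case exponent tends to one at rate $1/K$.

**Lanes in input convex networks.** An input convex neural network (ICNN; Amos et al., 2017) applies a convex non-decreasing function to one pre-activation per neuron. Hundrieser, Kong and Schmidt-Hieber (2026) allow a convex non-decreasing gate of two pre-activations, called lanes. Their HyCNNs approximate $x^2$ with $O(\log(1/\varepsilon))$ neurons, while ReLU ICNNs need order $\varepsilon^{-1/2}$. In their Appendix D.2.7 they ask whether more lanes help, and find no empirical gain from maxima of three or four lanes. A maximum of $K$ lanes is a composition of $K-1$ maxima of two, so this particular gate adds little expressive power. For general gates, the question is whether two lanes already capture everything that bounded-arity convex composition can do efficiently.

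**Superpositions.** This is a convex version of Hilbert's thirteenth problem, which asked whether the root of a polynomial, as a function of the coefficients, can be composed of functions of fewer variables. Kolmogorov (1957) and Arnold (1957) showed that every continuous function on a cube is a finite superposition of sums and continuous univariate functions. Vitushkin (1954) showed by a counting argument that this fails under smoothness constraints. Kolmogorov's theorem motivates input convex Kolmogorov–Arnold networks (Deschatre and Warin, 2025), which learn their univariate gates.

**Lower bounds for convex architectures.** Hertrich and Loho (2024) bound the size of maxout ICNNs from below by the size of linear programming formulations. Valerdi (2024) and Bakaev et al. (2025) obtain depth lower bounds for exact representation from the rigidity of triangles under Minkowski decomposition (Shephard, 1963). In particular, Valerdi shows that a cyclic polytope with $n$ vertices in dimension at least four needs maxout depth $\lceil\log_2 n\rceil$. These results concern piecewise-affine gates.

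The closest result for arbitrary gates is due to Saunderson (2020), building on Fawzi (2019) and Averkov (2019). He shows that cones with infinitely many $k$-neighborly extreme rays have no exact lift to a finite product of $k$-dimensional cones. For the moment curve, this obstruction applies once the number of variables is about twice the number of lanes, and it does not give an approximation rate.

**Contributions.** For $d\ge3$ let
$$F_d(x):=\max_{|s|\le1}\big(x_1s+x_2s^2+\dots+x_ds^d-s^4\big),\qquad x\in\mathbb R^d .$$
We determine the approximation exponent of $F_d$ for every number of lanes $2\le K<d$ (Theorems 3.1 and 3.2). The case $d=K+1$ separates each level of the hierarchy from the next (Corollary 3.3). The case $K=2$ shows that no choice of gates improves on the exponent $1/4$, which maxout HyCNNs attain. We then bound the worst-case cost of removing one lane from both sides (Theorem 4.1).

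The lower bounds start from the triangle rigidity used by Shephard and Valerdi. We make it stable under approximation, extend it to arbitrary gates, and turn it into a count of neurons through a conservation identity.

**Paper organization.** Section 2 defines the networks. Section 3 treats $F_d$, and Section 4 treats the worst case. Section 5 discusses what remains open. The supplementary material contains the proofs.

## 2 Multi-Lane Input Convex Networks

**Architecture.** A *$K$-lane network* with $N$ neurons computes, for $i=1,\dots,N$ and $k=1,\dots,K$,
$$a_{ik}(x)=\sum_{j<i}V_{ikj}\,z_j(x)+\langle W_{ik},x\rangle+b_{ik},\qquad z_i(x)=\sigma_i\big(a_{i1}(x),\dots,a_{iK}(x)\big),$$
and outputs $h(x)=\sum_jV_jz_j(x)+\langle W,x\rangle+b$. The weights $V_{ikj}$ and $V_j$ are non-negative. Each *gate* $\sigma_i\colon\mathbb R^K\to\mathbb R$ is convex and componentwise non-decreasing. The gates may differ between neurons and may depend on the target and on the accuracy. We define
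$$N_K(f,\varepsilon):=\min\Big\{N:\ \text{some $K$-lane network with $N$ neurons has }\sup_{[-1,1]^d}|h-f|\le\varepsilon\Big\}.$$
Throughout, the constants $c,C$ and those in $\lesssim$ and $O(\cdot)$ depend only on $d$, and $\varepsilon>0$ is small in terms of $d$.

**Proposition 2.1.** *Let $K\ge2$. For $j\le M$, let $\varphi_j\colon\mathbb R^K\to\mathbb R$ be convex and Lipschitz, and let $T_j\colon\mathbb R^d\to\mathbb R^K$ and $\lambda_j\colon\mathbb R^d\to\mathbb R$ be affine. Then $\max_j(\varphi_j\circ T_j+\lambda_j)$ is a $K$-lane network with $2M-1$ neurons.*

*Proof.* If $\varphi_j$ is $\Lambda$-Lipschitz, then $\varphi_j(a)+\Lambda\sum_ka_k$ is a gate. Hence $\varphi_j\circ T_j+\lambda_j$ is one neuron plus an affine function. The maximum takes $M-1$ further neurons. ∎

**Remark 2.2 (Architectures covered).** Every HyCNN, with any gate, is a two-lane network. So is every ICNN with any activation, and every network built from sums and learnable convex non-decreasing univariate functions. Quadratic first-layer terms are included through $a^2=a_+^2+(-a)_+^2$.

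## 3 Approximation of the Maximum of a Polynomial

The function $F_d$ is convex and Lipschitz, so a single neuron with $d$ lanes computes it. We now allow fewer lanes, and write
$$\alpha_K:=\frac1{\max(4,K+1)} .$$
The proofs for this section are in Appendices A.2 and A.3.

**Limited expressivity of fewer than $d$ lanes.**

**Theorem 3.1 (Lower bound).** *For $2\le K<d$,*
$$N_K(F_d,\varepsilon)\ \ge\ \varepsilon^{-\alpha_K}\exp\big(-C\sqrt{\log(1/\varepsilon)}\big).$$

**Matching constructions.**

**Theorem 3.2 (Upper bound).** *For $K\ge3$ we have $N_K(F_d,\varepsilon)\lesssim\varepsilon^{-1/(K+1)}$. For $K=2$, a maxout HyCNN of width $O(\varepsilon^{-1/4})$ and depth $O(\log(1/\varepsilon))$ approximates $F_d$ within $\varepsilon$ on $[-1,1]^d$.*

The second statement also holds for the log-sum-exp gate. Indeed, every maxout HyCNN is a uniform limit of log-sum-exp HyCNNs with the same architecture (Hundrieser et al., 2026, Appendix B).

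**Corollary 3.3 (Lane hierarchy).** *For every $K\ge2$,*
$$N_{K+1}(F_{K+1},0)=1\qquad\text{and}\qquad N_K(F_{K+1},\varepsilon)=\varepsilon^{-\alpha_K+o(1)} .$$
*In particular, $F_{K+1}$ is neither a finite $K$-lane network nor a uniform limit of such networks of bounded size.*

**Remark 3.4 (Interpretation of Theorem 3.1).** The gradients of $F_d$ lie on the moment curve $v_t=(t,\dots,t^d)$. Any two points of this curve are optimal simultaneously, as the polynomial $-(s-t)^2(s-u)^2$ shows. This forces every node of an accurate network to have gradients close to $\kappa v_t+c$ wherever it influences the output. The scale $\kappa$ is one at the output and zero at affine nodes, so it has to be created in between. Sums create none. A gate with $K$ lanes creates it only where $v_t$ is close to a fixed $K$-dimensional affine subspace, and the moment curve stays close to such a subspace only briefly.

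**Remark 3.5 (Linear programs).** The cyclic polytope with vertices $(i,\dots,i^D)$, $i=1,\dots,n$, has an extended formulation of size $O(\log n)^{\lfloor D/2\rfloor}$ (Bogomolov et al., 2015). So $F_d$ is within $\varepsilon$ of the value of a linear program with $\operatorname{polylog}(1/\varepsilon)$ constraints. Extension complexity therefore cannot prove Theorem 3.1, even for maxout gates.

## 4 The Worst-Case Cost of Removing One Lane

The exponent $\alpha_K$ decreases with $K$. For the hardest gates, the exponent instead approaches one. The proof is in Appendix A.4.

**Theorem 4.1.** *Let $K\ge3$, and let $\mathcal C$ be the class of convex $1$-Lipschitz functions on $[-1,1]^{K+1}$. Then*
$$\varepsilon^{-\frac{K-2}{K+135}}\ \lesssim\ \sup_{f\in\mathcal C}N_K(f,\varepsilon)\ \lesssim\ \varepsilon^{-\frac{K+1}{K+2}} .$$

Every $f\in\mathcal C$ extends to a convex $1$-Lipschitz function on $\mathbb R^{K+1}$, so it is a single neuron with $K+1$ lanes. Both exponents in the theorem are $1-\Theta(1/K)$.

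## 5 Discussion and Limitations

No collection of convex gates of bounded arity, fixed or learned, gives logarithmic-size approximation of all maxima of polynomials. For HyCNNs the obstruction appears already with three inputs. A linear programming layer avoids it for $F_d$, by Remark 3.5.

The bounds for $F_d$ differ by a subpolynomial factor. The hard functions in Theorem 4.1 are random and depend on $\varepsilon$, and we have not optimized the constant $135$. All results concern uniform approximation, and say nothing about how to parameterize or train gates with many lanes.

## References

- Amos, B., Xu, L. and Kolter, J. Z. (2017). Input convex neural networks. *ICML*.
- Arnold, V. I. (1957). On functions of three variables. *Dokl. Akad. Nauk SSSR* 114.
- Averkov, G. (2019). Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* 3.
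- Bakaev, E., Brunck, F., Hertrich, C., Reichman, D. and Yehudayoff, A. (2025). On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.
- Bogomolov, Y., Fiorini, S., Maksimenko, A. and Pashkovich, K. (2015). Small extended formulations for cyclic polytopes. *Discrete Comput. Geom.* 53.
- Deschatre, T. and Warin, X. (2025). Input convex Kolmogorov Arnold networks. arXiv:2505.21208.
- Fawzi, H. (2019). On representing the positive semidefinite cone using the second-order cone. *Math. Program.* 175.
- Hertrich, C. and Loho, G. (2024). Neural networks and (virtual) extended formulations. arXiv:2411.03006.
- Hundrieser, S., Kong, I. and Schmidt-Hieber, J. (2026). Hyper input convex neural networks for shape constrained learning and optimal transport. arXiv:2604.26942.
- Kalai, G. and Wigderson, A. (2008). Neighborly embedded manifolds. *Discrete Comput. Geom.* 40.
- Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114.
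- Lane, J. M. and Riesenfeld, R. F. (1980). A theoretical development for the computer generation and display of piecewise polynomial surfaces. *IEEE Trans. Pattern Anal. Mach. Intell.* 2.
- Saunderson, J. (2020). Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.* 30.
- Shephard, G. C. (1963). Decomposable convex polyhedra. *Mathematika* 10.
- Valerdi, J. L. (2024). On minimal depth in neural networks. arXiv:2402.15315.
- Vitushkin, A. G. (1954). On Hilbert's thirteenth problem. *Dokl. Akad. Nauk SSSR* 95.

# Supplementary Material

Appendix A.1 contains the tools for the lower bounds. Appendices A.2, A.3 and A.4 prove Theorems 3.1, 3.2 and 4.1.

## A Omitted Proofs

### A.1 Technical lemmas

The *nodes* of a network are its neurons, its lanes and its output $o$. Lanes and the output are called *linear nodes*. We write $z_\nu$ for the function computed at node $\nu$, so $z_o=h$. We may assume $N\ge1$, so there are $O(N)$ nodes.

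Fix a base point $x$. For each neuron choose a subgradient $g$ of its gate at the values that its lanes take at $x$. Monotonicity gives $g\ge0$. Define a non-negative matrix $A$, indexed by nodes, as follows:

- if $\nu$ is a neuron and $\mu$ its $k$-th lane, then $A_{\nu\mu}=g_k$;
- if $\nu$ is a linear node and $\mu$ a neuron, then $A_{\nu\mu}$ is the weight of $z_\mu$ in $z_\nu$;
- all other entries are zero.

The network is acyclic, so $G:=(I-A)^{-1}=\sum_jA^j$ is a finite sum. We call $w_\nu:=G_{o\nu}$ the *influence* of $\nu$. It satisfies $w_o=1$ and
$$w_\mu=\sum_\nu w_\nu A_{\nu\mu}\qquad(\mu\ne o).\tag{1}$$
Replace every gate by the chosen tangent plane. Node $\nu$ then computes an affine function $\ell_\nu$, whose gradient $m_\nu$ satisfies
$$m_\nu=\sum_\mu A_{\nu\mu}m_\mu+W_\nu .\tag{2}$$
Here $W_\nu=0$ for a neuron. For a linear node, $W_\nu$ is the skip weight, and neither $W_\nu$ nor $A_{\nu\mu}$ depends on the base point.

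**Lemma A.1 (Linearization).** *We have $\ell_o(x)=h(x)$. For every node $\nu$,*
$$0\le w_\nu(z_\nu-\ell_\nu)\le h-\ell_o\quad\text{on }\mathbb R^d .$$
*Moreover, any real numbers $\kappa_\nu$ satisfy*
$$\kappa_o=\sum_\nu w_\nu\theta_\nu,\qquad\text{where }\ \theta_\nu:=\kappa_\nu-\sum_\mu A_{\nu\mu}\kappa_\mu .\tag{3}$$

*Proof.* Put $D_\nu=z_\nu-\ell_\nu$ and $\beta=(I-A)D$. For a linear node, $\beta_\nu=0$. For a neuron with gate $\sigma$ and lane vector $a$,
$$\beta_\nu(y)=\sigma(a(y))-\sigma(a(x))-\langle g,a(y)-a(x)\rangle\ge0 .$$
Thus $D=G\beta$ is non-negative and vanishes at $x$. The entry $G_{o\mu}$ sums the weights of all paths from $o$ to $\mu$, and $G_{o\nu}G_{\nu\mu}$ sums those passing through $\nu$. Hence $G_{o\nu}G_{\nu\mu}\le G_{o\mu}$, which gives $w_\nu D_\nu\le D_o$. Identity (3) is the $o$-th row of $\kappa=G(I-A)\kappa$. ∎

We will use a family of base points indexed by $t$, and write $\ell_\nu^t$, $m_\nu(t)$, $w_\nu(t)$ and $A_{\nu\mu}(t)$. Lemma A.1 has the following consequence. If $h(y)-\ell_o^t(y)\le\eta$ and $h(y)-\ell_o^u(y)\le\eta$, then every node satisfies
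$$\min\{w_\nu(t),w_\nu(u)\}\,\big|\ell_\nu^t(y)-\ell_\nu^u(y)\big|\le\eta .\tag{4}$$

**Lemma A.2 (Well-spread subsets).** *Let $R,Q\ge2$ be integers. Every subset of an $n$-term arithmetic progression with more than $(2Q)^{\lceil\log_Rn\rceil}$ elements contains $Q$ points whose pairwise distances are at least $1/R$ times their diameter.*

*Proof.* Write the indices $0,\dots,n-1$ in base $R$, and form the tree of prefixes that occur in the subset. It has depth $\lceil\log_Rn\rceil$, so some prefix has more than $2Q$ children. The corresponding interval has more than $2Q$ of its $R$ equal subintervals occupied. Take one point from every second occupied subinterval. ∎

### A.2 Proof of the lower bound for the maximum of a polynomial

Fix a $K$-lane network with $N$ neurons and $|h-F_d|\le\varepsilon$ on $[-1,1]^d$.

For a polynomial $\psi$, let $\|\psi\|$ be its largest absolute coefficient and $\|\psi\|_I$ its supremum norm on $I$. If $\psi=\sum_{j=0}^d\psi_js^j$ and $m\in\mathbb R^d$, put $\langle m,\psi\rangle=\sum_{j=1}^dm_j\psi_j$. Call a polynomial $P$ *admissible* if $P(s)=\text{const}+\sum_{j=1}^dy_js^j-s^4$ with $y\in[-1,1]^d$. We identify $P$ with the input $y$. Define
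$$\lambda_t(y):=\sum_jy_jt^j-t^4,\qquad\Delta_t(P):=F_d(y)-\lambda_t(y)=\max_{[-1,1]}P-P(t).$$

Let $\delta=\varepsilon^{\alpha_K}$, $T=\delta\mathbb Z\cap[0,1/16]$ and $n=|T|\asymp1/\delta$. The choice of $\alpha_K$ means that
$$\sqrt\varepsilon\le\delta^2\qquad\text{and}\qquad\varepsilon\le\delta^{K+1}.\tag{5}$$
For $t\in T$ we linearize at $P_t(s)=-(s-t)^4-(s-t)^2/4$. This is an input in $[-1/3,1/3]^d$ with $\Delta_t(P_t)=0$. For distinct $t,u\in T$, we measure the scale of node $\nu$ by the first coordinate of its gradient:
$$\kappa_\nu(t,u):=\frac{m_{\nu,1}(t)-m_{\nu,1}(u)}{t-u}.$$

**Lemma A.3 (Output).** *For $t\in T$, we have $h-\ell_o^t\lesssim\varepsilon+\Delta_t$ on $[-1,1]^d$, and $|m_{o,1}(t)-t|\le4\sqrt\varepsilon$.*

*Proof.* The affine function $\Xi=\lambda_t-\ell_o^t$ satisfies $\Xi(P_t)\le\varepsilon$, and $\Xi\ge-\varepsilon-\Delta_t$ on the cube. There is $c_0>0$ such that, for $\deg\psi\le d$ and $\|\psi\|\le c_0$, the polynomial $P_t+\psi$ is admissible and has second derivative at most $-1/4$ on $[-1,1]$. For such $\psi$,
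$$\Xi(P_t+\psi)\ge-\varepsilon-2\psi'(t)^2 .$$
Taking $\psi=\pm\sqrt\varepsilon\,s$ proves the second claim.

Given an admissible $P$, take $\psi=-\frac{c_0}2(P-P_t)$ with its constant term removed. Since $\Xi$ is affine,
$$\Xi(P)=\Xi(P_t)+\tfrac2{c_0}\big(\Xi(P_t)-\Xi(P_t+\psi)\big)\lesssim\varepsilon+P'(t)^2 .$$
Both $P'$ and $P''$ are $O(1)$ on $[-1,1]$. Evaluating $P$ at $t+P'(t)/C$ therefore gives $P'(t)^2\lesssim\Delta_t(P)$. The first claim follows from $h-\ell_o^t\le\varepsilon+\Delta_t+\Xi$. ∎

**Lemma A.4 (Edges).** *Let $t\ne u$ be points of $T$ in an interval $I$, and let $0\le\omega\le\min\{w_\nu(t),w_\nu(u)\}$. Every polynomial $\psi$ of degree at most $d$ satisfies*
$$\omega\,\Big|\langle m_\nu(t)-m_\nu(u),\psi\rangle-\kappa_\nu(t,u)\big(\psi(t)-\psi(u)\big)\Big|\ \lesssim\ \varepsilon\|\psi\|+\frac{\sqrt\varepsilon\,\|\psi\|_I}{|t-u|^2}.$$

*Proof.* Put $\rho=|t-u|$ and $\pi(s)=(s-t)(s-u)$. By homogeneity we may assume $\|\psi\|+\|\psi\|_I/(\sqrt\varepsilon\rho^2)=c$ for a small constant $c$. We must then bound the left side by $O(\varepsilon)$.

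Write $\psi=\pi\chi+\psi_{\rm aff}$, where $\psi_{\rm aff}$ is the affine interpolant of $\psi$ at $t$ and $u$. By the definition of $\kappa_\nu(t,u)$, the left side equals $\omega|\langle m_\nu(t)-m_\nu(u),\pi\chi\rangle|$. Polynomial division gives $\|\chi\|\lesssim c$. Between $t$ and $u$ we have $|\pi\chi|\le2\|\psi\|_I$. Rescale this interval to unit length and use the equivalence of norms on polynomials of bounded degree. This yields
$$|\chi(s)|\lesssim c\sqrt\varepsilon\quad\text{for }|s-t|\le2\rho,\qquad|\chi'(t)|\lesssim c\sqrt\varepsilon/\rho .$$

For small $c$, the polynomials $P_\pm=-\pi^2\pm\pi\chi$ are admissible. They vanish at $t$ and $u$. If $|s-t|\le2\rho$, then $P_\pm(s)\le\chi(s)^2/4\lesssim\varepsilon$. For all other $s\in[-1,1]$, Taylor's formula and $\sqrt\varepsilon\le\rho^2$ give $|\chi(s)|\lesssim c(s-t)^2$. There we also have $|\pi(s)|\ge(s-t)^2/2$, so $P_\pm(s)\le0$ if $c$ is small.

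Hence $\Delta_t(P_\pm)=\Delta_u(P_\pm)\lesssim\varepsilon$. Lemma A.3 and (4) give $\omega|(\ell_\nu^t-\ell_\nu^u)(P_\pm)|\lesssim\varepsilon$. The claim follows because $P_+-P_-=2\pi\chi$. ∎

**Lemma A.5 (Triangles).** *Let $t,u,r\in T$ with $u,r\ne t$, and let $0\le\omega\le\min\{w_\nu(t),w_\nu(u),w_\nu(r)\}$. Then*
$$\omega\,|\kappa_\nu(t,u)-\kappa_\nu(t,r)|\lesssim\frac{\sqrt\varepsilon}{|t-u|\,|t-r|}.$$

*Proof.* Assume $u\ne r$. Put $E_{tu}=\langle m_\nu(t)-m_\nu(u),(s-t)(s-u)\rangle$. Lemma A.4, with $I$ the interval between $t$ and $u$, gives $\omega|E_{tu}|\lesssim\sqrt\varepsilon$. The same holds for the other two pairs. In the cyclic sum the second coordinates of $m_\nu$ cancel, leaving
$$E_{tu}+E_{ur}+E_{rt}=(t-u)(t-r)\big(\kappa_\nu(t,r)-\kappa_\nu(t,u)\big).\qquad∎$$

For each node choose $u_\nu\in T$ maximizing $w_\nu$, and let $T'$ be $T$ without these points. For $t\in T'$ set
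$$\kappa_\nu(t):=\kappa_\nu(t,u_\nu),\qquad\theta_\nu(t):=\kappa_\nu(t)-\sum_\mu A_{\nu\mu}(t)\kappa_\mu(t),\qquad\Phi(t):=\sum_\nu\frac1{|t-u_\nu|}.$$
The next two lemmas bound the terms of identity (3).

**Lemma A.6 (Linear nodes).** *For $t\in T'$, we have $\sum_{\nu\text{ linear}}w_\nu(t)|\theta_\nu(t)|\lesssim\sqrt\varepsilon\,\Phi(t)^2$.*

*Proof.* For a linear node, (2) gives $\kappa_\nu(t,u_\nu)=\sum_\mu A_{\nu\mu}\kappa_\mu(t,u_\nu)$. Thus
$$\theta_\nu(t)=\sum_\mu A_{\nu\mu}\big(\kappa_\mu(t,u_\nu)-\kappa_\mu(t,u_\mu)\big).$$
Let $\omega=w_\nu(t)A_{\nu\mu}$. By (1), we have $w_\mu(u_\mu)\ge w_\mu(t)\ge\omega$ and $w_\mu(u_\nu)\ge w_\nu(u_\nu)A_{\nu\mu}\ge\omega$. By Lemma A.5, the pair $(\nu,\mu)$ contributes $O\big(\sqrt\varepsilon/(|t-u_\nu||t-u_\mu|)\big)$. Sum over all pairs. ∎

**Lemma A.7 (Gates).** *Let $R\ge2$ be an integer and $\Gamma=(6K+8)^{\lceil\log_Rn\rceil}$. Every neuron $\nu$ satisfies*
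$$\sum_{t\in T'}\min\{1,w_\nu(t)|\theta_\nu(t)|\}\lesssim\Gamma R^{K+1}.$$

*Proof.* We claim that, for suitable constants $C_1,C_2$ and every integer $j\ge1$, at most $C_1j\Gamma$ points $t\in T'$ satisfy
$$w_\nu(t)|\theta_\nu(t)|>C_2R^{K+1}j^{-2}.\tag{6}$$
The lemma follows by sorting the terms, grouping them in blocks of size $C_1\Gamma$, and using $\sum_jj^{-2}<\infty$.

*Step 1: Selecting points.* Suppose that more than $C_1j\Gamma$ points satisfy (6). Let $\mathcal M$ consist of $\nu$ and its $K$ lanes. Discard the points within distance $j\delta$ of some $u_\mu$ with $\mu\in\mathcal M$, and keep every $j$-th of the others. If $C_1$ is large, more than $\Gamma$ points remain. Lemma A.2 gives a set $S$ of $3K+4$ of them. If $I$ is the convex hull of $S$, their pairwise distances are at least $\max\{j\delta,|I|/R\}$.

For $\mu\in\mathcal M$, let $b_\mu,b_\mu'$ be the two points of $S$ with the largest values of $w_\mu$. At least $K+2$ points of $S$ are not chosen for any $\mu$. Call them *free*.

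*Step 2: A test polynomial.* The $K+1$ homogeneous linear equations
$$\langle m_\mu(b_\mu),\psi\rangle=\kappa_\mu(b_\mu,b_\mu')\,\psi(b_\mu),\qquad\mu\in\mathcal M,\tag{7}$$
have a non-zero solution $\psi$ of degree at most $K+1$. Since $K<d$, Lemma A.4 applies to it. Normalize $\|\psi\|_I=1$. Then $\|\psi\|\lesssim|I|^{-(K+1)}\le(j\delta)^{-(K+1)}$. By Lagrange interpolation at $K+2$ free points, some free point $t$ has
$$|\psi(t)|\ge R^{-(K+1)}/(K+2).$$

*Step 3: Evaluating the gate.* Fix $\mu\in\mathcal M$. The influence $w_\mu$ at each of $b_\mu,b_\mu',u_\mu$ is at least $w_\mu(t)$. Lemma A.4, two applications of Lemma A.5, and (5) give
$$\begin{aligned}
w_\mu(t)\,\big|\langle m_\mu(t)-m_\mu(b_\mu),\psi\rangle-\kappa_\mu(t,b_\mu)\big(\psi(t)-\psi(b_\mu)\big)\big|&\lesssim j^{-2},\\
w_\mu(t)\,\big|\kappa_\mu(t,b_\mu)-\kappa_\mu(b_\mu,b_\mu')\big|&\lesssim j^{-2},\\
w_\mu(t)\,\big|\kappa_\mu(t,b_\mu)-\kappa_\mu(t)\big|&\lesssim j^{-2}.
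\end{aligned}$$
Together with (7) and $\|\psi\|_I=1$, these imply
$$w_\mu(t)\,\big|\langle m_\mu(t),\psi\rangle-\kappa_\mu(t)\psi(t)\big|\lesssim j^{-2}\qquad(\mu\in\mathcal M).$$
By (2) and (1), we have $m_\nu(t)=\sum_\mu A_{\nu\mu}(t)m_\mu(t)$ and $w_\nu(t)A_{\nu\mu}(t)\le w_\mu(t)$. Combining the estimate for $\nu$ with those for its lanes cancels the gradients and leaves $w_\nu(t)|\theta_\nu(t)\psi(t)|\lesssim j^{-2}$. For large $C_2$ this contradicts (6). ∎

*Proof of Theorem 3.1.* For $t\in T'$, Lemma A.3 gives $\kappa_o(t)\ge1-8\sqrt\varepsilon/\delta\ge1/2$. So either the linear nodes or the neurons contribute at least $1/4$ to identity (3). By Lemma A.6, in both cases
$$1\lesssim\varepsilon^{1/4}\Phi(t)+\sum_{\nu\text{ neuron}}\min\{1,w_\nu(t)|\theta_\nu(t)|\}.$$
Sum over $t\in T'$. We have $|T'|\ge n-O(N)$, $\sum_t\Phi(t)\lesssim N\delta^{-1}\log n$ and $\varepsilon^{1/4}\le\delta$. Lemma A.7 therefore gives
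$$n\lesssim N\big(\log n+\Gamma R^{K+1}\big).$$
With $R=\lceil\exp\sqrt{\log n}\,\rceil$, the bracket is at most $\exp(C\sqrt{\log n})$. Since $n\asymp\varepsilon^{-\alpha_K}$, the theorem follows. ∎

### A.3 Proof of the upper bounds

For two lanes we need a small maxout network that maximizes a cubic. It runs the classical cubic B-spline subdivision (Lane and Riesenfeld, 1980), but stores only one value per residue class.

**Lemma A.8.** *There is a constant $C_0\ge1$ with the following property. For every $L$, some maxout HyCNN $g\colon\mathbb R^3\to\mathbb R$ of width $40$ and depth $L+O(1)$ satisfies, for all $p(s)=b_1s+b_2s^2+b_3s^3$,*
$$\max_{|s|\le1}p(s)-O(2^{-L}\|p\|)\ \le\ g(b)\ \le\ \max_{|s|\le C_0}p(s)+O(2^{-L}\|p\|).$$

*Proof.* *Step 1: Construction.* Put $c_i^l=p(i2^{-l})-4^{-l}p''(i2^{-l})/6$, which is linear in $b$. Taylor's formula gives
$$c_{2i}^{l+1}=\tfrac18\big(c_{i-1}^l+6c_i^l+c_{i+1}^l\big),\qquad c_{2i+1}^{l+1}=\tfrac12\big(c_i^l+c_{i+1}^l\big).$$
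We define values $Z_i^l$, indexed modulo $40$, starting from $Z_i^0=c_i^0$ for $-19\le i\le20$. With $U_i^l$ indexed modulo $80$, set
$$U_{2i}^l=\tfrac18\big(Z_{i-1}^l+6Z_i^l+Z_{i+1}^l\big),\quad U_{2i+1}^l=\tfrac12\big(Z_i^l+Z_{i+1}^l\big),\quad Z_i^{l+1}=\max\{U_i^l,U_{i+40}^l\}.$$
Let $g=\max_iZ_i^L$. By induction, $Z_i^l\ge c_i^l$ whenever $|i|\le2^l+1$. This proves the lower estimate.

*Step 2: Reduction to nearly quadratic $p$.* By positive homogeneity assume $\|p\|=1$. We have $g\le\max_iZ_i^0\le C_1$ for an absolute constant $C_1$. So we may assume $p\le C_1$ on $[-C_0,C_0]$.

As $C_0\to\infty$, the compact sets of such $p$ decrease to the set of $p$ with $\|p\|=1$ and $p\le C_1$ on $\mathbb R$. This is a compact set of strictly concave quadratics, so their maximizers lie in some interval $[-C_2,C_2]$. Put $J=[-C_2-101,C_2+101]$. For $C_0$ large enough, $J\subset[-C_0,C_0]$, and $p$ has a critical point $s_*$ with $|s_*|\le C_2+1$. Moreover, $\gamma\le-p''\le1.1\gamma$ on $J$ for some $0<\gamma\lesssim1$. With $D_i^l=|i-2^ls_*|$, it follows that
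$$-0.55\,(D_i^l)^2\ \le\ \frac{c_i^l-p(s_*)}{\gamma4^{-l}}\ \le\ -0.5\,(D_i^l)^2+0.2\qquad\text{for }i2^{-l}\in J.\tag{8}$$

*Step 3: Induction.* We claim that
$$Z_r^l\le\max\{c_i^l:\ i\equiv r\ (\mathrm{mod}\ 40),\ i2^{-l}\in J\}.$$
This holds for $l=0$. For the induction step consider $U_{2i}^l$ and $U_{2i+1}^l$, where $i$ is chosen in its class modulo $40$ so that $D_i^l\le20$.

Suppose $D_i^l\le16$. Then $i-1,i,i+1$ have $D^l\le17$, and the other members of their classes have $D^l\ge23$. By (8), these three indices attain the maxima of their classes. Hence $U_{2i}^l\le c_{2i}^{l+1}$ and $U_{2i+1}^l\le c_{2i+1}^{l+1}$.

Suppose $D_i^l>16$. Then all members of the three classes have $D^l>15$, so both values $U^l$ are at most $p(s_*)-112\gamma4^{-l}$. Every class at level $l+1$ has a member with $D^{l+1}\le20$, and its value is at least $p(s_*)-55\gamma4^{-l}$.

In both cases the claim passes to level $l+1$. Finally, (8) gives $g\le p(s_*)+0.2\gamma4^{-L}$. ∎

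*Proof of Theorem 3.2.* Write $P_x(s)=\sum_jx_js^j-s^4$. It suffices to reach error $O(\varepsilon)$.

Let $K\ge3$. Split $[-1,1]$ into $O(\varepsilon^{-1/(K+1)})$ intervals of length at most $\varepsilon^{1/(K+1)}$. On each interval, replace $P_x$ by its Taylor polynomial of degree $K$ at the midpoint. The error is $O(\varepsilon)$, and the Taylor coefficients are affine in $x$. The maximum over the interval is the constant coefficient plus a convex Lipschitz function of the other $K$ coefficients. Now apply Proposition 2.1.

Let $K=2$. Cover $[-1+\varepsilon,1-\varepsilon]$ by intervals $[s_0-\rho,s_0+\rho]$ with $\rho=\min\{\varepsilon^{1/4},(1-|s_0|)/C_0\}$. This takes $O(\varepsilon^{-1/4}+\log(1/\varepsilon))$ intervals. For each of them, apply Lemma A.8 with $L=\lceil\log_2(1/\varepsilon)\rceil$ to the cubic Taylor polynomial of $s\mapsto P_x(s_0+\rho s)-P_x(s_0)$, and add $P_x(s_0)$.

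The Taylor error is $O(\varepsilon)$ for $|s|\le C_0$, and $[s_0-C_0\rho,s_0+C_0\rho]\subset[-1,1]$. So, up to $O(\varepsilon)$, the result lies between the maximum of $P_x$ on $[s_0-\rho,s_0+\rho]$ and $F_d(x)$. A binary tree of maxima over all intervals completes the network. ∎

### A.4 Proofs for the worst-case cost of one lane

Throughout, $d=K+1\ge4$. The lower bound uses a polytope in which all pairs of vertices are adjacent and no thin slab contains many vertices. Its construction is a discrete, randomly perturbed variant of the neighborly embeddings of Kalai and Wigderson (2008).

**Lemma A.9.** *Let $k=\lfloor(d+4)/8\rfloor$, let $q$ be a large prime, and put $n=q^k$ and $r_0=q^{-5}/n$. There are points $v_1,\dots,v_n\in[-2,2]^d$ with pairwise distances at least $1/(2q)$ such that:*

*(i) For all $t,u$, possibly equal, some $y_{tu}\in[-\frac12,\frac12]^d$ satisfies $\langle y_{tu},v_t-v_u\rangle=0$ and $\langle y_{tu},v_t-v_r\rangle\gtrsim q^{-4}$ for all $r\notin\{t,u\}$.*

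*(ii) At most $\log n$ of the points lie within distance $r_0$ of any hyperplane.*

*Proof.* Index the points by the Reed–Solomon code in $\{0,\dots,q-1\}^{2k-1}$. Its words are the value lists of the polynomials of degree less than $k$ over $\mathbb F_q$, and distinct words agree in at most $k-1$ positions. Let $v_t^0$ list the numbers $(t_j/q)^i$ for $1\le j\le2k-1$ and $1\le i\le4$, padded with zeros. This fits because $4(2k-1)\le d$. These points are $1/q$-separated.

The quantity $q^{-4}\sum_j(r_j-t_j)^2(r_j-u_j)^2$ is an affine function of $v_r^0$ with bounded coefficients. It vanishes for $r\in\{t,u\}$. Any other word differs from both $t$ and $u$ in some position, so there the quantity is at least $q^{-4}$. A negative constant multiple of its linear part is thus a vector $y_{tu}^0\in[-\frac14,\frac14]^d$ satisfying (i) for the points $v_t^0$.

Draw $v_t$ independently and uniformly from the cube of side $cq^{-5}$ centered at $v_t^0$. Let $y_{tu}$ be the projection of $y_{tu}^0$ onto $(v_t-v_u)^\perp$. The projection moves it by $O(cq^{-4})$, so (i) holds for small $c$.

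For (ii), the part of any slab of half-width $r_0$ inside $[-2,2]^d$ lies in one of $n^{O(1)}$ fixed slabs of half-width $2r_0$. Each fixed slab contains each $v_t$ with probability at most $C/n$. It therefore contains $M$ or more points with probability at most $C^M/M!$. For $M=\lceil\log n\rceil$ this decays faster than every power of $n$, and a union bound finishes the proof. ∎

*Proof of the lower bound in Theorem 4.1.* Let $f(x)=\max_t\langle v_t,x\rangle$. A constant multiple of $f$ lies in $\mathcal C$. Take a $K$-lane network with $N$ neurons and error at most $\varepsilon$, and linearize it at the points $y_{tt}$.

*Step 1: Edges.* By (i), $f=\langle v_t,\cdot\rangle$ on a ball of radius $\gtrsim q^{-4}$ around $y_{tt}$. The affine function $\langle v_t,\cdot\rangle-\ell_o^t$ is at least $-\varepsilon$ on this ball and at most $\varepsilon$ at its center. Hence $|m_o(t)-v_t|\lesssim\varepsilon q^4$. It also follows that $h-\ell_o^t\lesssim\varepsilon q^4$ at all points of the cube where $f=\langle v_t,\cdot\rangle$.

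For $t\ne u$, apply (4) at the points $y_{tu}\pm\xi$ with $\xi\perp v_t-v_u$ and $|\xi|=cq^{-4}$. Both $t$ and $u$ are optimal there, so
$$\min\{w_\nu(t),w_\nu(u)\}\ \operatorname{dist}\big(m_\nu(t)-m_\nu(u),\ \mathbb R(v_t-v_u)\big)\lesssim\varepsilon q^8 .\tag{9}$$

*Step 2: Scales.* We find $\kappa_\nu\in\mathbb R$ and $c_\nu\in\mathbb R^d$ such that $e_\nu(t):=m_\nu(t)-\kappa_\nu v_t-c_\nu$ satisfies
$$w_\nu(t)\,|e_\nu(t)|\lesssim\varepsilon q^{12}\qquad\text{for all }t.\tag{10}$$
For the output take $\kappa_o=1$ and $c_o=0$. For any other node, let $u$ and $u'$ be the indices of largest and second largest influence. By (9) we can choose $\kappa_\nu,c_\nu$ with $e_\nu(u)=0$ and $w_\nu(u')|e_\nu(u')|\lesssim\varepsilon q^8$.

For every other $t$, (9) puts $w_\nu(t)e_\nu(t)$ within $O(\varepsilon q^8)$ of both lines $\mathbb R(v_t-v_u)$ and $\mathbb R(v_t-v_{u'})$. By (i), $v_{u'}$ is at distance $\gtrsim q^{-4}$ from the line through $v_t$ and $v_u$. So the two lines meet at an angle $\gtrsim q^{-4}$, which proves (10).

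Define $\theta_\nu(t)$ from these $\kappa_\nu$ as in (3). Then $\sum_\nu w_\nu(t)\theta_\nu(t)=1$, and (2) becomes
$$\theta_\nu(t)\,v_t+c_\nu-\sum_\mu A_{\nu\mu}(t)c_\mu-W_\nu=\sum_\mu A_{\nu\mu}(t)e_\mu(t)-e_\nu(t).\tag{11}$$

*Step 3: Linear nodes.* Here $\theta_\nu$ does not depend on $t$. If it is non-zero, the left side of (11) is $\theta_\nu(v_t-p_\nu)$ for a fixed point $p_\nu$. At most one $t$ has $|v_t-p_\nu|<1/(4q)$. Call it *exceptional*. If $t$ is not exceptional for any linear node, then (1) and (10) give
$$\sum_{\nu\text{ linear}}w_\nu(t)|\theta_\nu|\ \le\ 8q\sum_\mu w_\mu(t)|e_\mu(t)|\ \lesssim\ N\varepsilon q^{13}.$$

*Step 4: Neurons.* Let $\mu$ range over a neuron $\nu$ and its lanes. The $K+1=d$ vectors $(c_\mu,-\kappa_\mu)\in\mathbb R^{d+1}$ are orthogonal to some unit vector $(\xi,\xi_0)$. Pairing (11) with $\xi$ gives
$$w_\nu(t)\,|\theta_\nu(t)|\,|\langle\xi,v_t\rangle+\xi_0|\lesssim\varepsilon q^{12}.$$
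There is a hyperplane $H_\nu$ with $|\langle\xi,v\rangle+\xi_0|\gtrsim\operatorname{dist}(v,H_\nu)$ on $[-2,2]^d$. If $|\xi|$ exceeds a small constant, take the zero set. Otherwise take any hyperplane through the origin.

Call $t$ exceptional also if $\operatorname{dist}(v_t,H_\nu)\le r_0$. By (ii), this concerns at most $\log n$ indices per neuron. Applying (ii) to the translates of $H_\nu$ shows that the remaining indices satisfy
$$\sum_t\frac1{\operatorname{dist}(v_t,H_\nu)}\lesssim\frac{\log^2n}{r_0}=nq^5\log^2n .$$

*Step 5: Counting.* Either $N\gtrsim n/\log n$, or at least half of the indices are not exceptional. In the second case, averaging $\sum_\nu w_\nu(t)\theta_\nu(t)=1$ over them gives $1\lesssim N\varepsilon q^{17}\log^2n$. Choose a prime $q\asymp\varepsilon^{-1/(k+17)}$. In both cases
$$N\gtrsim\varepsilon^{-k/(k+17)}\big/\log^2(1/\varepsilon).$$
Since $k\ge(K-2)/8$, the exponent is at least $(K-2)/(K+134)$. Lowering it to $(K-2)/(K+135)$ absorbs the logarithms. ∎

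*Proof of the upper bound in Theorem 4.1.* Extend $f\in\mathcal C$ to a convex $1$-Lipschitz function on $\mathbb R^d$. Its conjugate $f^*$ is infinite outside the unit ball. Put $\delta=\varepsilon^{d/(d+1)}$ and $r=\varepsilon/(2\delta\sqrt d)$. We use two families of minorants of $f$:

- The functions $f_{ij}(x)=\sup\{\langle y,x\rangle-f^*(y):y_i=j\delta\}$ for $i\le d$ and integers $|j|\le1/\delta$, omitting those that are identically $-\infty$. Each is $j\delta x_i$ plus a convex Lipschitz function of the other $K$ coordinates.
- One tangent plane of $f$ at each point of an $r$-net of the cube.

There are $O(\delta^{-1}+r^{-d})=O(\varepsilon^{-d/(d+1)})$ minorants. By Proposition 2.1, it suffices to show that at every $x\in[-1,1]^d$ one of them is at least $f(x)-\varepsilon$.

Let $D(y)=f(x)-\langle y,x\rangle+f^*(y)$, and consider the convex set $Y=\{D\le\varepsilon\}$. If $Y$ meets a hyperplane $\{y_i=j\delta\}$, then $f_{ij}(x)\ge f(x)-\varepsilon$. Otherwise $Y$ has diameter at most $\delta\sqrt d$.

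In that case take a net point $x'$ with $|x-x'|\le r$, the slope $y'$ of its chosen tangent, and some $y\in\partial f(x)$. Then $D(y)=0$ and
$$D(y')\le\langle y-y',x-x'\rangle\le r|y-y'|.$$
If $D(y')>\varepsilon$, convexity puts $y+\frac{\varepsilon}{D(y')}(y'-y)$ in $Y$. This point is at distance at least $\varepsilon/r=2\delta\sqrt d$ from $y$, which is impossible. Hence $D(y')\le\varepsilon$, so the tangent at $x'$ is at least $f(x)-\varepsilon$ at $x$. ∎
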